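# A Quasi-Polynomial Time Approximation Scheme for Triangular Metric Quadratic Assignment of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an approximation scheme for the minimum quadratic assignment problem in which both matrices satisfy the triangle inequality, neither need be symmetric, and one is triangular. The scheme is deterministic. It runs in quasi-polynomial time whenever the positive entries of one of the matrices are within a polynomial ratio of each other. It can also meet exactly any quotas that are imposed on the prefixes of the solution for polylogarithmically many classes of points. Special cases are the division of an asymmetric metric into *any number* of parts of prescribed sizes, its minimum linear arrangement, and rank aggregation with position weights and fairness quotas.

## 1 Introduction

Minimization problems with global conditions, such as the balance condition of MIN-BISECTION, have a common form in the quadratic assignment problem. In that generality they are intractable. No constant ratio is achievable unless P = NP, even if one of the two matrices is a metric [Q86]; see also [HLS09]. Fernandez de la Vega, Karpinski and Kenyon found an exception. Metric MIN-BISECTION has a PTAS [FKK02], as does the division of a metric into a fixed number of parts of given sizes [FKK04]. The proof for bisection starts from the fact that the optimum is a constant fraction of the sum of all distances, so that an additive approximation suffices.

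We show that approximation schemes exist well beyond the range of that fact. An *asymmetric metric* on a set $V$ is a function $w\ge 0$ with $w(u,u)=0$ and $w(u,v)\le w(u,z)+w(z,v)$. Distinct points may have distance zero. An asymmetric metric $Q$ on the *positions* $1,\dots,n$ is *triangular* if $Q(i,j)=0$ for $i\ge j$. An *arrangement* is a bijection $\pi$ from the set $V$ of $n$ vertices to the positions. *Metric* MIN-ARRANGEMENT asks for the minimum of
$$\mathrm{COST}(\pi)=\sum_{u,v}w(u,v)\,Q(\pi u,\pi v),$$
where $w$ is an asymmetric metric and $Q$ is a triangular one. Here the optimum can be an arbitrarily small fraction of the total weight.

We allow further global conditions. The vertices are colored with $k$ colors. For every $t$ we are given, by a polynomial time test, a set $\mathcal A_t\subseteq\mathbb Z^k$. An arrangement is *feasible* if, for every $t$, the vector of color counts of its first $t$ positions lies in $\mathcal A_t$. We call these conditions *quotas*. The *spread* of a matrix is the ratio of its largest entry to its smallest positive entry.

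**Theorem 1.** *Consider instances of Metric* MIN-ARRANGEMENT *with $k$ colors and satisfiable quotas, in which at least one of $w$ and $Q$ has spread at most $\Delta$. For $0<\epsilon\le 1/10$, a feasible arrangement of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time*
$$2^{\,k\,(\log(n\Delta)/\epsilon)^{O(1)}}$$
*times a polynomial in the length of the input.*

Each of the following problems thus has a quasi-polynomial time approximation scheme, with or without quotas for polylogarithmically many colors.

- **Partitions with any number of parts.** Given sizes $n_1,\dots,n_r$, divide an asymmetric metric into parts $V_1,\dots,V_r$ of these sizes, minimizing the total distance from earlier to later parts. Here $\Delta=1$. The schemes of [FKK02], [FKK04] treat symmetric $w$ and fixed $r$. The other extreme, $r=n$, is the feedback arc set problem with triangle inequality, for which [ACN08] gives ratio 2.
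- **Directed linear arrangement** of an asymmetric metric. Here $Q(i,j)=j-i$ for $i<j$, and $\Delta\le n$.
- **Rank aggregation with position weights.** Each voter submits a ranking, possibly with ties, and $w(u,v)$ counts the voters who strictly prefer $v$ to $u$. The spread of $w$ is at most the number of voters, so every triangular metric $Q$ is allowed. For example, errors near the top can be given more weight by taking, for $i<j$, either $Q(i,j)=a_i$ or $Q(i,j)=a_i-a_j$, where $a_1\ge\dots\ge a_n\ge0$.

Without position weights and quotas, rank aggregation has a PTAS for full rankings [KS07] and for top-lists [MM20]. For general ties, [A10] gives ratio $3/2$, and [MM20] asks for an approximation scheme. With quotas the problem is called fair rank aggregation, and the guarantees that we know of are constant ratios [WISB22], [CDKS22], [CDDY25]; see also [AY26].

Our running time is not polynomial, so the theorem does not improve on a PTAS where one is known. We also leave open the case of a non-triangular $Q$, and the case where both spreads are exponential.

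Several ingredients come from earlier work. Exhaustive sampling and the analysis of a placement by hybrid solutions are from [AKK95], [GGR96] and [FKK02]. Biased sampling in metrics is from [FK01] and [FKK02], and we use it in the form of sensitivity sampling [LS10]. Recursion on intervals of a ranking is used in [KS07]. Sampling the difference from a reference solution, and then iterating, is used in [ABE14]. An additive quasi-polynomial scheme for dense quadratic assignment is given in [AFK02].

The main difficulty is that a recursive algorithm must decide which vertices go to the left of a cut before it knows how either side will be arranged. The sizes are exact, so a vertex that changes sides displaces others, and this can spoil the cheap parts of an optimal arrangement. We give each vertex a *type* that records the interval of positions where it is cheap. An optimal arrangement can then be made to agree with the algorithm along short exchange cycles, each within a single type. Sampling remains possible because of two asymmetric substitutes, Lemma 1 and inequality (6), for the product bound on distances in [FK01].

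We first observe that both triangle inequalities are needed.

**Proposition 1.** *If the triangle inequality is dropped for either $w$ or $Q$, it is NP-hard to decide whether $\mathrm{OPT}=0$, even for 0/1 matrices without quotas.*

**Proof:** Drop it for $Q$. Given a bipartite graph, let $w(u,v)=0$ if $uv$ is an edge from the first class to the second, and let $w(u,v)=1$ for all other $u\neq v$. This is an asymmetric metric. For $2r\le n$, let $Q(i,j)=1$ exactly when $i\le r$ and $j>n-r$. Then $\mathrm{OPT}=0$ if and only if the graph contains $K_{r,r}$, which is NP-hard to decide [GJ79].

Now drop it for $w$ (cf. [FY03]). Take a graph with $e\ge\binom r2$ edges. Replace each vertex by a directed cycle of length $e+1$, and each edge by a node with an arc into the cycle of each endpoint. Let $w$ be the adjacency matrix. Let $Q(i,j)=1$ exactly when $i\le r(e+1)+\binom r2<j$. Then $\mathrm{OPT}=0$ if and only if the graph has a clique of size $r$. ∎

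## 2 Organization of the paper

Section 3 collects the lemmas on metrics and sampling. Section 4 shows how to decide a single cut. Section 5 combines such decisions recursively and proves Theorem 1.

## 3 Preliminary results

**Rounding.** We may assume that all entries are integers bounded by $N=(n\Delta/\epsilon)^{O(1)}$, where $N\ge n\ge2$, and that $w(u,v)\ge1$ for $u\ne v$. The following steps achieve this. They preserve triangularity and the triangle inequalities, and they lose a factor $1+O(\epsilon)$.

Scale the matrix of spread at most $\Delta$ so that its least positive entry is $1/\epsilon$, and round it up. Its entries are now at most $a=\lceil\Delta/\epsilon\rceil$. Guess the largest entry $b$ of the other matrix that is multiplied by a positive entry in an optimal arrangement. If $b=0$, replace the positive entries of that matrix by 1. Otherwise $b\le \mathrm{OPT}\le n^2ab$. Put $\theta=\epsilon b/(n^2a)$ and $M=\lceil5n^4a^2/\epsilon\rceil$, and replace each entry $x$ of that matrix by $\min\{\lceil x/\theta\rceil,M\}$. The new optimum is at most $(1+\epsilon)\mathrm{OPT}/\theta<M/2$. An arrangement of new cost below $M$ pays for no truncated entry, so its old cost is at most $\theta$ times its new cost.

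Finally, with $P=\sum_{i,j}Q(i,j)$, replace $w(u,v)$ by $Pw(u,v)+1$ for $u\ne v$. A cost $x$ becomes $P(x+1)$. Since costs are integers, ratio $1+\epsilon$ after this change gives ratio $1+2\epsilon$ before it.

**Notation.** Put $L=\log_2N$. All constants hidden in $O(\cdot)$ are absolute, and $0/0=0$. A function applied to sets denotes the sum over their elements. Averaging the triangle inequality over a nonempty set $Z$ gives
$$w(u,v)\le\frac{w(u,Z)+w(Z,v)}{|Z|}.\tag{1}$$
If $i\le i'\le j'\le j$, then $Q(i',j')\le Q(i',i)+Q(i,j)+Q(j,j')=Q(i,j)$. We refer to this as *monotonicity*. Write $E(i,j)=Q(i,j)+Q(j,i)$. Reversing the order of the positions and transposing both matrices gives an equivalent instance, so every statement has a *mirror image*.

We also consider arrangements of a subset $S\subseteq V$ on an interval $I$ of $|S|$ positions. Their cost is summed over pairs in $S$. The *diameter* $H$ of $I$ is the largest entry of $Q$ on $I$. For such an arrangement define
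$$c_\pi(u,i)=\sum_{v\in S}\big(w(u,v)Q(i,\pi v)+w(v,u)Q(\pi v,i)\big),\qquad c_\pi(u)=c_\pi(u,\pi u).$$
Then $\sum_uc_\pi(u)=2\,\mathrm{COST}(\pi)$. Each of the two terms in the sum is monotone in $i$, and hence
$$c_\pi(u,i)\le c_\pi(u,i_1)+c_\pi(u,i_2)\qquad\text{for } i_1\le i\le i_2.\tag{2}$$

A *cut* $t$ divides $I$ into a nonempty left side $i\le t$ and a nonempty right side $i>t$. If $\pi$ places $X_\pi$ on the left and $Y_\pi$ on the right, we put $\mathrm{CUT}(\pi)=w(X_\pi,Y_\pi)$.

Let $s(i)=t+1-i$ on the left and $s(i)=i-t$ on the right. The *anchor* of $i$ is the position on the same side whose $s$-value is the largest power of two not exceeding $s(i)$. There are $O(L)$ anchors. The sum of $1/s(i)$ over all positions is $O(L)$, and it remains so if every position is replaced by its anchor.

A real function $U(u,i)$ has *$m$ steps* if $I$ can be divided into at most $m$ intervals on each of which $U(u,\cdot)$ is constant for every $u$. We write $U(\pi)=\sum_uU(u,\pi u)$.

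**Lemma 1.** *For every set $X$ of vertices one can compute $\mu:X\to\mathbb R_{>0}$ with $\mu(X)=O(L)$ such that*
$$w(v,u)\le\mu(v)\,w(X,y)+\mu(y)\,w(X,u)\qquad\text{for all } v,y\in X \text{ and all } u.$$

**Proof:** List $X$ as $x_1,x_2,\dots$ by nondecreasing $w(X,x_r)$. For each power of two $p\le|X|$, let $Z_p=\{x_1,\dots,x_p\}$ and $a_p(v)=w(v,Z_p)/w(X,Z_p)$. Put $\mu(x_r)=2/r+\sum_pa_p(x_r)$. Each $a_p$ sums to at most 1 over $X$, so $\mu(X)=O(L)$.

Let $y=x_r$ and choose $p$ with $r/2<p\le r$. Then $w(v,Z_p)\le a_p(v)\,p\,w(X,y)$. Now (1) with $Z=Z_p$ gives $w(v,u)\le a_p(v)w(X,y)+(2/r)w(X,u)$. ∎

**Lemma 2.** *Let $\pi$ and $\tau$ be arrangements that fill the left side of a cut $t$ and place $v$ there. Let $\tau v\le j\le t$. There is a set $Z$ of $\min\{s(\pi v),s(j)\}$ vertices, all on the left in $\pi$ or all on the left in $\tau$, such that*
$$E(\pi v,j)\,w(v,Z)\le c_\pi(v)+c_\tau(v).$$

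**Proof:** If $\pi v\le j$, take the vertices that $\pi$ places at $j,\dots,t$. Otherwise take those that $\tau$ places at $\pi v,\dots,t$. By monotonicity, the chosen arrangement multiplies each $w(v,z)$, $z\in Z$, by at least $E(\pi v,j)$. ∎

The next lemma is a standard form of importance sampling.

**Lemma 3.** *Let $\nu\ge0$ be a function on at most $n$ vertices with sum at most $\Lambda$, where $\Lambda\ge1$, and let $0<\alpha\le1$. Consider at most $2n^2$ functions $a$, each with a bound $B_a$ such that $|a(v)|\le\nu(v)B_a$ for all $v$. There are integers $0\le\omega(v)\le n$, of which $O(\Lambda^2\alpha^{-2}L)$ are nonzero, such that for every $a$*
$$\Big|\sum_v\omega(v)a(v)-\sum_va(v)\Big|\le\alpha B_a.$$

**Proof:** Let $b=\alpha^2/(30\Lambda\ln n)$ and $r_v=\max\{1,\min\{n,\lfloor b/\nu(v)\rfloor\}\}$. Independently set $\omega(v)=r_v$ with probability $1/r_v$, and $\omega(v)=0$ otherwise.

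The centered terms $(\omega(v)-1)a(v)$ are bounded by $bB_a$, and their variances sum to at most $b\Lambda B_a^2$. By Bernstein's inequality, each required estimate fails with probability at most $2e^{-\alpha^2/(3b\Lambda)}=2n^{-10}$. The expected number of nonzero weights is at most $1+2\Lambda/b$. Markov's inequality and a union bound finish the proof. ∎

We now choose the cuts of the recursion.

**Definition 1.** *A distribution on the cuts of an interval of diameter $H$ is* **good** *if $H\cdot\Pr[i\le t<j]\le4Q(i,j)$ for all its positions $i<j$. An interval has* **height** *at most $d$ if its diameter is zero, or if $d\ge1$ and it has a good distribution all of whose cuts leave two sides of height at most $d-1$.*

For a good distribution, every arrangement satisfies
$$\mathbf E\,[H\cdot\mathrm{CUT}(\pi)]\le4\,\mathrm{COST}(\pi).\tag{3}$$

**Lemma 4.** *Every interval has height $O(L)$.*

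**Proof:** Let $I=[i_0,i_1]$ have diameter $H>0$, and let $z$ be a middle position. Call a subinterval *small* if it has at most $|I|/2$ positions or diameter at most $H/2$.

If $Q(i_0,z)>H/4$, choose $r$ uniformly in $[0,H/4]$ and cut after the last $t$ with $Q(t,z)>r$. Positions $i<j$ are separated only if $Q(j,z)\le r<Q(i,z)\le Q(j,z)+Q(i,j)$. So the distribution is good. The left side is small; let $I'$ be the right side. If $Q(i_0,z)\le H/4$, let $I'=I$.

If $Q(z,i_1)\le H/4$, then $I'$ is small. Otherwise cut $I'$ by the mirror rule. This distribution is good because $I'$ has diameter at most $H$, and both resulting sides are small.

Thus at most two levels of cuts halve the integer $|I|\cdot H\le N^2$. The lemma follows by induction. ∎

## 4 A Single Cut

Fix a set $S$, an interval $I$ of diameter $H>0$, a cut $t$, and a *reference arrangement* $\sigma$ of $S$ on $I$. Fix also a function $U$ with $m$ steps, of arbitrary sign. In the recursion, $U$ will represent the vertices outside $S$.

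**Lemma 5.** *Given these data and $0<\delta<1$, one can compute in time $2^{k(mL/\delta)^{O(1)}}$ a list of subsets of $S$ with the following property. Let $\pi_0$ be any arrangement, and put*
$$K=\mathrm{COST}(\pi_0)+\mathrm{COST}(\sigma)+H\cdot\mathrm{CUT}(\pi_0)+H\cdot\mathrm{CUT}(\sigma).$$
*Then some arrangement $\pi^*$ has its left set in the list, has the same color as $\pi_0$ at every position, and satisfies*
$$\mathrm{COST}(\pi^*)\le\mathrm{COST}(\pi_0)+\delta K,\qquad U(\pi^*)\le U(\pi_0),\qquad H\cdot\mathrm{CUT}(\pi^*)=O(L^2)K.$$

The proof occupies this section. Write $X=X_\sigma$ and $Y=Y_\sigma$. A vertex is *displaced* in $\pi$ if $\pi$ and $\sigma$ put it on different sides, and $R_\pi$ denotes the set of displaced vertices. Let $R=R_{\pi_0}$. Its two parts $R^+=R\cap X$ and $R^-=R\cap Y$ have a common size $h$. Small values of $h$ will be handled by enumeration, so assume $h\ge1$.

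Define $\mu$ on $X$ by Lemma 1 and on $Y$ by its mirror image. The *weight* of a vertex is
$$G(u)=g(u)+\Big(\frac1h+\mu(u)\Big)\frac KH,\qquad\text{where } g(u)=w(X,u)+w(u,Y).\tag{4}$$
It can be computed from $K$ and $h$, and it lies between $1/n$ and $N^{O(1)}$.

**Lemma 6.** *We have*
$$G(R)=O(L)\,K/H,\tag{5}$$
*and for all $u,v\in S$,*
$$w(u,v)\le\frac{G(u)+G(v)}h\le\frac{2H}K\,G(u)G(v).\tag{6}$$

**Proof:** Both $w(R^-,R^+)$ and $w(X\setminus R^+,R^+)$ are at most $\mathrm{CUT}(\pi_0)$, and $w(R^+,Y)\le\mathrm{CUT}(\sigma)$. By (1) with $Z=R^-$,
$$w(R^+,R^+)\le w(R^+,R^-)+w(R^-,R^+).$$
Hence $g(R^+)\le2K/H$. The same holds for $R^-$, and (5) follows.

For (6), average $w(u,v)\le w(u,a)+w(a,b)+w(b,v)$ over $a\in R^-$ and $b\in R^+$. This gives
$$w(u,v)\le \frac{g(u)+g(v)}{h}+\frac{K}{Hh^2}\le\frac{G(u)+G(v)}h.$$
The second inequality in (6) holds because $1/h\le HG(x)/K$ for every vertex $x$. ∎

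**Definition 2.** *An arrangement $\pi$ is a* **hybrid** *if $\mathrm{COST}(\pi)\le2K$ and $G(R_\pi)\le2G(R)$.*

By Lemma 6, a hybrid satisfies
$$w(X\cup X_\pi,u)+w(u,Y\cup Y_\pi)\le g(u)+\frac{2H}KG(R_\pi)G(u)=O(L)\,G(u),\tag{7}$$
$$\mathrm{CUT}(\pi)\le w(X,Y)+g(R_\pi)+w(R_\pi,R_\pi)=O(L^2)\,K/H.\tag{8}$$

The next lemma says that the costs of all placements against a hybrid have a short approximate description. We prove it at the end of the section.

**Lemma 7.** *For $0<\alpha<1$ one can compute in time $2^{(L/\alpha)^{O(1)}}$ a list of functions with $(L/\alpha)^{O(1)}$ steps such that, for every hybrid $\pi$, some $F$ in the list satisfies*
$$|F(u,i)-c_\pi(u,i)|\le\alpha\big(c_\pi(u,i)+HG(u)\big)\qquad\text{for all } u,i.$$

### 4.1 The Algorithm

Let $\beta=\delta/(C_1mL)$, where $C_1$ is a sufficiently large constant. The cut and the steps of $U$ divide $I$ into at most $m+1$ intervals, called *zones*. Let $F$ be a function from Lemma 7 with $\alpha=\beta^2$. Its steps divide the zones further into *blocks*.

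For a vertex $u$, let $\gamma$ be the power of two with $\gamma\le G(u)<2\gamma$. A position $i$ is *cheap* for $u$ if $F(u,i)\le\beta H\gamma$. The *home* of $u$ is the smallest interval, possibly empty, that contains all its cheap positions. The *type* of $u$ consists of its color, its side in $\sigma$, the number $\gamma$, and its home.

Vertices will be assigned to *bins* of two sorts.

- A *light bin* is a pair (type, zone). It accepts all vertices of that type.
- A *heavy bin* is a triple (type, block, $\varphi$), where $\varphi$ is a power of $1+\beta$ between $\beta/(2n)$ and $N^{O(1)}$. It accepts the vertices $u$ of that type for which $F(u,\cdot)\le\varphi$ on the block.

The *price* of $u$ in a bin is the value of $U(u,\cdot)$ on the zone or block of the bin.

There are $k(mL/\delta)^{O(1)}$ types. Each has at most $m_1=(mL/\delta)^{O(1)}$ bins, of which at most $m+1$ are light. Put $\ell=\lceil m_1^2/\beta\rceil$. Below, to guess means to try all possibilities, and a branch that cannot be completed is abandoned.

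1. Output every set of size $|X|$ that differs from $X$ in fewer than $2\ell$ vertices.
2. Guess the integers $K$ and $h$, and compute $G$.
3. Number the vertices of $S$ arbitrarily. Guess a division of $S$ into $\ell$ *groups* of consecutive vertices, and an order of the groups.
4. For each group $W$ in that order:
   - (a) guess a function $F$ from Lemma 7;
   - (b) guess how many vertices of $W$ each bin receives;
   - (c) by minimum cost matching, assign the vertices of $W$ to accepting bins, with these counts and with least total price.
5. Output the set of vertices assigned to bins on the left side, if its size is $|X|$.

The running time is as stated in Lemma 5.

### 4.2 Analysis of Correctness

If $h<\ell$, then Step 1 outputs the left set of $\pi_0$, and we take $\pi^*=\pi_0$. Let $h\ge\ell$. We follow a branch in which $K$ and $h$ are correct and every group satisfies $|R\cap W|\le\lceil2h/\ell\rceil\le3h/\ell$.

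Starting from $\pi_0$, we maintain a hybrid $\pi$. When $W$ is processed, we permute its vertices among their own positions, so that each reaches the side chosen by the algorithm. If $j$ groups remain, we let the next one be a group with
$$\sum_{x\in W}c_\pi(x)\le 4K/j.\tag{9}$$
Let $F$ satisfy Lemma 7 for the current $\pi$.

**The exchanges.** Give each $x\in W$ an *old bin* of its own type. If $\pi x$ is cheap for $x$, this is the light bin of the zone of $\pi x$. Otherwise it is the heavy bin of the block of $\pi x$ with the least $\varphi\ge F(x,\pi x)$. We follow the branch in which Step 4(b) guesses the counts of the old bins. Step 4(c) then gives each vertex a *new bin*.

For each vertex whose bin changes, draw an arc from its old bin to its new bin. In-degrees equal out-degrees, so the arcs decompose into simple cycles. A cycle lies within one type. It therefore has length at most $m_1$ and contains at most $m+1$ light bins. No cycle increases the total price, since otherwise undoing it would improve the assignment of Step 4(c).

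We *execute* exactly those cycles that have bins on both sides of the cut. To execute a cycle, move each of its vertices to the position of the next one. The other cycles change no sides. So in the resulting arrangement $\pi'$, every vertex of $W$ is on the side of its new bin, and $U(\pi')\le U(\pi)$.

The type of the occupant of each position is unchanged. In particular its color is unchanged, and a displaced vertex is replaced only by a displaced vertex of at most twice its weight. An undisplaced vertex is replaced only by an undisplaced one. A position is affected in at most one round. Hence $G(R_{\pi'})\le2G(R)$ holds throughout.

The vertices of an executed cycle all have the same side in $\sigma$, but they occupy both sides in $\pi$. They have not been moved before, so one of them belongs to $R\cap W$. If $T$ is the set of moved vertices, it follows that
$$\sum_{\text{executed cycles}}\gamma\le G(R\cap W),\qquad|T|\le\frac{3m_1h}\ell,\qquad G(T)\le2m_1G(R\cap W).\tag{10}$$

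**The change in cost.** Expanding the cost gives
$$\mathrm{COST}(\pi')-\mathrm{COST}(\pi)\le\sum_{u\in T}\big(c_\pi(u,\pi'u)-c_\pi(u,\pi u)\big)+2H\,w(T,T).\tag{11}$$
Indeed, the sum is exact for pairs with one moved vertex. For $u,v\in T$ it omits $w(u,v)$ times
$$Q(\pi'u,\pi'v)-Q(\pi'u,\pi v)-Q(\pi u,\pi'v)+Q(\pi u,\pi v),$$
which is at most $2H$. By (6), (10) and the choice of $\ell$,
$$2H\,w(T,T)\le4H|T|G(T)/h\le24\beta H\,G(R\cap W).$$

We bound the sum in (11) position by position. Suppose that $u$ replaces $x$ at position $i$. For both vertices, $|F-c_\pi|\le\beta^2(c_\pi+2H\gamma)$.

(i) *The old bin of $x$ is heavy.* Then $F(x,i)>\beta H\gamma$ and $F(u,i)\le(1+\beta)F(x,i)$. Therefore
$$(1-\beta^2)c_\pi(u,i)\le(1+3\beta)F(x,i),\qquad(1-2\beta)F(x,i)\le(1+\beta^2)c_\pi(x).$$
So $c_\pi(u,i)-c_\pi(x)\le O(\beta)\,c_\pi(x)$. By (9), these positions contribute $O(\beta K/j)$ in all.

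(ii) *The old bin of $x$ is light.* Then $i$ lies in the home of $x$, which is also the home of $u$. So $i$ lies between two positions that are cheap for $u$. At each of them $c_\pi(u,\cdot)\le2\beta H\gamma$, and (2) gives $c_\pi(u,i)\le4\beta H\gamma$. This case occurs at most $m+1$ times in a cycle. By (10), these positions contribute at most $4\beta(m+1)H\,G(R\cap W)$.

One round thus increases the cost by at most
$$O(\beta K/j)+O(\beta m)\,H\,G(R\cap W).$$
By (5), and since $\ell\le h\le n$, these bounds sum to $O(\beta mL)K\le\delta K$ over all rounds. In particular the cost never exceeds $2K$, so every intermediate arrangement is a hybrid. The last one is $\pi^*$, and (8) bounds its cut. This proves Lemma 5, given Lemma 7.

**Proof of Lemma 7:** Put $f(j,i)=Q(j,i)-Q(i,j)$ and $D(u,v)=w(u,v)+w(v,u)$. Then $c_\pi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1(u,i)=\sum_{v\in X_\pi}f(\pi v,i)\,w(v,u),\qquad\Phi_2(u,i)=\sum_{v\in Y_\pi}f(i,\pi v)\,w(u,v),$$
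$$\Phi_3(u,i)=\sum_v\xi_i(v)D(u,v),\qquad\xi_i(v)=\begin{cases}Q(i,\pi v)&\text{if } v\in X_\pi,\\ Q(\pi v,i)&\text{if } v\in Y_\pi.\end{cases}$$
By (7), $|\Phi_1|+|\Phi_2|=O(L)HG(u)$, and so $\Phi_3\le c_\pi+O(L)HG(u)$. Let $\alpha'=\alpha/(C_2L)$ for a large constant $C_2$. It suffices to estimate $\Phi_1$ and $\Phi_2$ within $O(\alpha'L)HG(u)$, and $\Phi_3$ within $O(\alpha')\Phi_3$.

**Estimating $\Phi_1$ and $\Phi_2$.** These are mirror images, so consider $\Phi_1$. For $v\in X$, let $\rho v$ be the anchor of $\sigma v$. Call $v$ *tight* if $v\in X\cap X_\pi$ and $E(\pi v,\rho v)\le\alpha'H$. Call the other vertices of $X\cup X_\pi$ *loose*. We claim that there is a function $\nu$ on the loose vertices, with sum $O(L^2/\alpha')$, such that
$$w(v,u)\le\nu(v)\,G(u)\qquad\text{for all loose } v\text{ and all } u.\tag{12}$$

For displaced $v$ take $\nu(v)=2HG(v)/K$ and use (6). These values sum to $O(L)$.

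For the other loose $v$, put $s_v=\min\{s(\pi v),s(\rho v)\}$. Lemma 2 gives a set $Z\subseteq X\cup X_\pi$ of size $s_v$ with $w(v,Z)\le(c_\pi(v)+c_\sigma(v))/(\alpha'H)$. There are three cases.

- If $\mu(u)\ge1/s_v$, then (1) and (7) give $w(v,u)\le\mu(u)w(v,Z)+O(L)G(u)/s_v$.
- If $\mu(u)<1/s_v$ and $u\in X$, then Lemma 1 with $y=u$ gives $w(v,u)\le(\mu(v)+1/s_v)G(u)$.
- If $\mu(u)<1/s_v$ and $u\in Y$, then the mirror image of Lemma 1 gives $w(v,u)\le\mu(u)\big(w(u,Y)+w(v,Y)\big)\le G(u)/s_v+\mu(u)w(v,Y)$.

By (4) we have $\mu(u)\le HG(u)/K$. So (12) holds in every case with
$$\nu(v)=\frac{c_\pi(v)+c_\sigma(v)}{\alpha'K}+\frac{H\,w(v,Y)}K+\mu(v)+\frac{O(L)}{s_v}.$$
These values sum to $O(1/\alpha'+L^2)$, which proves the claim.

The function $f(j,\cdot)$ is nondecreasing and bounded in absolute value by $H$. By the triangle inequality, $|f(j,i)-f(j',i)|\le2E(j,j')$. Let $\tilde f$ be $f$ rounded toward zero to a multiple of $\alpha'H$. Each $\tilde f(j,\cdot)$ has $O(1/\alpha')$ steps.

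In $\Phi_1$, replace $f$ by $\tilde f$, and replace $\pi v$ by $\rho v$ for every tight $v$. By (7), the error is at most $3\alpha'H\,w(X_\pi,u)=O(\alpha'L)HG(u)$. The result equals
$$\sum_{v\in X}\tilde f(\rho v,i)\,w(v,u)+\sum_{v\text{ loose}}\Big(\mathbf 1_{v\in X_\pi}\tilde f(\pi v,i)-\mathbf 1_{v\in X}\tilde f(\rho v,i)\Big)w(v,u).$$
The first sum does not depend on $\pi$. By (12), the terms of the second are bounded by $\nu(v)\cdot2HG(u)$. Lemma 3 replaces the second sum by a weighted sum over $(L/\alpha)^{O(1)}$ vertices, with error at most $2\alpha'HG(u)$ for all $u,i$.

The estimate is determined by the triples $(v,\pi v,\omega(v))$ of the sampled vertices. It involves $\tilde f(j,\cdot)$ only for anchors $j$ and positions $j$ of sampled vertices. It therefore has $(L/\alpha)^{O(1)}$ steps.

**Estimating $\Phi_3$.** Regard $\xi_i$ as a measure on $S$ with total mass $|\xi_i|$, and extend the symmetric metric $D$ bilinearly to measures. Then $\Phi_3(u,i)=D(u,\xi_i)$. For every measure $\xi$ and vertex $u$, the triangle inequality gives
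$$D(\xi,\xi)\le2|\xi|\,D(u,\xi).\tag{13}$$

On each side, $\xi_i$ grows pointwise as $i$ moves away from the cut. The numbers $|\xi_i|$ and $D(\xi_i,\xi_i)$ are integers bounded by $N^{O(1)}$. So each side splits into $O(L/\alpha')$ intervals on which each of these two numbers either vanishes or varies by a factor at most $1+\alpha'$.

Let $\xi$ be the least measure in such an interval, and let $\xi+\zeta$ be another. If $\xi=0$, then $\zeta=0$. Otherwise $|\zeta|\le\alpha'|\xi|$ and $2D(\xi,\zeta)\le\alpha'D(\xi,\xi)$. The triangle inequality and (13) give
$$|\xi|\,D(u,\zeta)\le|\zeta|\,D(u,\xi)+D(\xi,\zeta)\le2\alpha'|\xi|\,D(u,\xi).$$
So $D(u,\xi)$ approximates $\Phi_3(u,\cdot)$ within a factor $1+2\alpha'$ on the whole interval. Moreover, (1) for $D$ and (13) give
$$\xi(v)D(u,v)\le\xi(v)\frac{D(u,\xi)+D(v,\xi)}{|\xi|}\le\Big(\frac{\xi(v)}{|\xi|}+\frac{2\xi(v)D(v,\xi)}{D(\xi,\xi)}\Big)D(u,\xi).$$
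The factors in parentheses sum to at most 3. By Lemma 3, a weighted sum over $O(L/\alpha'^2)$ vertices approximates $D(u,\xi)$ with relative error $\alpha'$ for all $u$.

The sum of the three estimates is the required $F$. It is described by $(L/\alpha)^{O(1)}$ integers bounded by $N^{O(1)}$. We list the functions given by all such descriptions. ∎

## 5 An Approximation Scheme for Metric MIN-ARRANGEMENT

Suppose now that a cut of an interval of diameter $H>0$ has been decided, with a set $X$ on the left and a set $Y$ on the right. Arrangements $p$ of $X$ and $q$ of $Y$ still interact through
$$\mathrm{CROSS}(p,q)=\sum_{u\in X,\ v\in Y}w(u,v)\,Q(pu,qv).$$
The following lemma replaces this interaction by a function with few steps.

**Lemma 8.** *Given an arrangement $\tau$ of $Y$ and $0<\delta<1$, one can compute in time $2^{(L/\delta)^{O(1)}}$ a list of functions with $m_0=(L/\delta)^{O(1)}$ steps that has the following property. For all arrangements $p$ of $X$ and $q$ of $Y$, some $U_1$ in the list satisfies, for every arrangement $p'$ of $X$,*
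$$\mathrm{CROSS}(p',q)-\mathrm{CROSS}(p,q)\le U_1(p')-U_1(p)+\delta\big(K_0+\mathrm{COST}(p')\big),$$
*where $K_0=H\,w(X,Y)+\mathrm{COST}(p)+\mathrm{COST}(q)+\mathrm{COST}(\tau)$.*

**Proof:** Let $\rho v$ be the anchor of $\tau v$. For $u\in X$, a left position $i$, and $v\in Y$, put
$$a_{u,i}(v)=w(u,v)\big(Q(i,qv)-Q(pu,qv)-Q(i,\rho v)+Q(pu,\rho v)\big).$$
Then
$$\mathrm{CROSS}(p',q)-\mathrm{CROSS}(p,q)=\sum_{u,v}w(u,v)\big(Q(p'u,\rho v)-Q(pu,\rho v)\big)+\sum_{u,v}a_{u,p'u}(v).\tag{14}$$
For $i\le i'$, the difference $Q(i,j)-Q(i',j)$ lies in $[0,Q(i,i')]$, and the corresponding fact holds in the second argument. Hence
$$|a_{u,p'u}(v)|\le w(u,v)\min\{E(pu,p'u),E(qv,\rho v)\}.$$
Define
$$s_u=\min\{s(pu),s(p'u)\},\qquad b_u=H\,w(u,Y)+c_p(u)+c_{p'}(u),$$
$$s_v=\min\{s(qv),s(\rho v)\},\qquad b_v=H\,w(X,v)+c_q(v)+c_\tau(v).$$
Apply (1) with the set $Z\subseteq X$ that Lemma 2 gives for $u$. This yields $E(pu,p'u)\,w(u,v)\le(b_u+b_v)/s_u$. The mirror argument yields $E(qv,\rho v)\,w(u,v)\le(b_u+b_v)/s_v$. Consequently
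$$|a_{u,p'u}(v)|\le\frac{b_u}{s_v}+\frac{b_v}{s_u}\le\nu(v)\Big(b_u+\frac{K_0}{s_u}\Big),\qquad\text{where }\nu(v)=\frac1{s_v}+\frac{b_v}{K_0}.$$
The function $\nu$ has sum $O(L)$ and does not depend on $p'$. Neither does $B_{u,i}=\max_v|a_{u,i}(v)|/\nu(v)$. The last display shows that, for every $p'$,
$$\sum_uB_{u,p'u}\le O(L)K_0+2\,\mathrm{COST}(p').\tag{15}$$

Let $\alpha=\delta/(C_3L)$ for a large constant $C_3$. Apply Lemma 3 to all the functions $a_{u,i}$, together with the function $H\,w(X,v)\le\nu(v)K_0$. The latter ensures that $\sum_v\omega(v)H\,w(X,v)\le2K_0$. Let $\tilde Q$ be $Q$ rounded down to a multiple of $\alpha H$, and put
$$U_1(u,i)=\sum_{v\in Y}w(u,v)\Big(\tilde Q(i,\rho v)+\omega(v)\big(\tilde Q(i,qv)-\tilde Q(i,\rho v)\big)\Big).$$

Without the rounding, $U_1(p')-U_1(p)$ would differ from (14) by at most $\alpha$ times (15). The rounding adds an error of at most $2\alpha H\sum_v(1+2\omega(v))w(X,v)=O(\alpha K_0)$. This gives the required inequality.

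Each $\tilde Q(\cdot,j)$ is monotone and has $O(1/\alpha)$ steps, and only $(L/\delta)^{O(1)}$ values of $j$ occur. Finally, $U_1$ is determined by the triples $(v,qv,\omega(v))$ of the sampled vertices, and we list all possibilities for them. ∎

### 5.1 The algorithm

Let $d_0=O(L)$ be the bound of Lemma 4. Put $\eta=\epsilon/d_0$ and $\delta=\eta/(C_4L^2)$ for a large constant $C_4$, and put $m=d_0m_0+1$.

A *subproblem* consists of a set $S$, an interval $I$, a function $U$ with at most $m$ steps, and quotas for the prefixes of $I$. Its objective is $\mathrm{COST}+U$. Its *free version* has $U=0$ and no quotas. Once the left set $X$ of a cut is chosen, the quotas separate into quotas for the two sides. Those for the right side are shifted by the color counts of $X$.

The algorithm consists of two procedures. Each returns a feasible arrangement or fails. A failed call ends the branch that made it.

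**Procedure** $\mathrm{SOLVE}_d$.

1. If $I$ has diameter zero, solve the subproblem exactly and return. To do so, guess the color counts in each step of $U$. Find a feasible color sequence with these counts by dynamic programming over count vectors. Then minimize $U$ by a matching that respects the colors.
2. If $d=0$, fail.
3. Start from any arrangement $\sigma$. Replace $\sigma$ by $\mathrm{IMPROVE}_d(\sigma)$, run on the free version, and repeat this $O(L)$ times.
4. Return $\mathrm{IMPROVE}_d(\sigma)$, run on the given subproblem.

**Procedure** $\mathrm{IMPROVE}_d(\sigma)$.

1. Guess a cut $t$ and a set $X$ from the list of Lemma 5. Let $Y=S\setminus X$.
2. Obtain $\tau$ by running $\mathrm{SOLVE}_{d-1}$ on the free version of the right side.
3. Guess $U_1$ from the list of Lemma 8 for $\tau$. Obtain $p'$ by running $\mathrm{SOLVE}_{d-1}$ on the left side with the function $(U+U_1)/(1+3\delta)$.
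4. Guess $U_2$ from the list of the mirror image of Lemma 8, with $p'$ as the given arrangement. Obtain $q'$ by running $\mathrm{SOLVE}_{d-1}$ on the right side with the function $(U+U_2)/(1+3\delta)$.
5. Among all guesses, return the arrangement $(p',q')$ with the least value of $\mathrm{COST}+U$.

The answer is the result of $\mathrm{SOLVE}_{d_0}$ on the whole instance, with $U=0$.

### 5.2 The Analysis

**Lemma 9.** *Let $I$ have height at most $d\le d_0$, and let $\pi$ be a feasible arrangement of a subproblem on $I$. Then $\mathrm{SOLVE}_d$ returns a feasible arrangement $\pi'$ with*
$$\mathrm{COST}(\pi')+U(\pi')\le(1+d\eta)\,\mathrm{COST}(\pi)+U(\pi).$$

We deduce Theorem 1 first. With $d=d_0$ and $U=0$, the lemma gives ratio $1+\epsilon$ on the rounded instance. Dividing $\epsilon$ by a constant accounts for the rounding.

Each level of the recursion adds at most $m_0$ steps to $U$, and $m_0$ does not depend on the number of steps already present. So no call has more than $m=(L/\epsilon)^{O(1)}$ steps. By Lemmas 5 and 8, a call does $2^{k(L/\epsilon)^{O(1)}}$ work of its own and makes at most that many recursive calls. The depth is $O(L)$, and $L=O(\log(n\Delta/\epsilon))$. This gives the stated running time.

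**Proof of Lemma 9:** If the diameter is zero, every arrangement has cost zero. Step 1 is then exact, because the least value of $U$ for a color sequence depends only on the color counts in each step. Otherwise we use induction on $d$.

Put $a=1+(d-1)\eta$. We claim that, for every $\sigma$, the output $\pi'$ of $\mathrm{IMPROVE}_d(\sigma)$ satisfies
$$\mathrm{COST}(\pi')+U(\pi')\le a\,\mathrm{COST}(\pi)+U(\pi)+\frac\eta3\big(\mathrm{COST}(\pi)+\mathrm{COST}(\sigma)\big).\tag{16}$$

Apply Lemma 5 with $\pi_0=\pi$. By Definition 1 and (3), some cut has two sides of height at most $d-1$ and satisfies
$$K\le5\big(\mathrm{COST}(\pi)+\mathrm{COST}(\sigma)\big).$$
For this cut, let $\pi^*=(p,q)$ be the arrangement given by Lemma 5. It is feasible because it has the color sequence of $\pi$. We follow the branch in which $X$ is its left set.

We have $\mathrm{COST}(p)+\mathrm{COST}(q)\le2K$ and $H\,w(X,Y)=O(L^2)K$. By induction, $\mathrm{COST}(\tau)\le2\,\mathrm{COST}(q)$. So Lemma 8 supplies a guess $U_1$, independent of $p'$, for which
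$$\mathrm{CROSS}(p',q)-\mathrm{CROSS}(p,q)\le U_1(p')-U_1(p)+\delta\,\mathrm{COST}(p')+O(\delta L^2)K.$$
Once $p'$ is fixed, the mirror image of Lemma 8 supplies a guess $U_2$, independent of $q'$, for which
$$\mathrm{CROSS}(p',q')-\mathrm{CROSS}(p',q)\le U_2(q')-U_2(q)+2\delta\,\mathrm{COST}(p')+\delta\,\mathrm{COST}(q')+O(\delta L^2)K.$$
The induction hypothesis for Steps 3 and 4 of $\mathrm{IMPROVE}_d$ gives
$$(1+3\delta)\mathrm{COST}(p')+U(p')+U_1(p')\le(1+3\delta)a\,\mathrm{COST}(p)+U(p)+U_1(p),$$
$$(1+3\delta)\mathrm{COST}(q')+U(q')+U_2(q')\le(1+3\delta)a\,\mathrm{COST}(q)+U(q)+U_2(q).$$

Add the four inequalities. The terms in $U_1$ and $U_2$ cancel, and the factors $1+3\delta$ absorb the errors that involve $p'$ and $q'$. We obtain
$$\begin{aligned}\mathrm{COST}(p',q')+U(p',q')&\le a\,\mathrm{COST}(\pi^*)+U(\pi^*)+O(\delta L^2)K\\&\le a\,\mathrm{COST}(\pi)+U(\pi)+O(\delta L^2)K.\end{aligned}$$
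This implies (16) when $C_4$ is large enough.

Let $\mathrm{OPT}_0$ be the optimum of the free version. It is at least 1, since $H\ge1$ and $w\ge1$ off the diagonal. By (16), one iteration of Step 3 of $\mathrm{SOLVE}_d$ replaces $\sigma$ by an arrangement of cost at most $(1+\epsilon)\mathrm{OPT}_0+\mathrm{COST}(\sigma)/4$. The initial cost is $N^{O(1)}$, so after $O(L)$ iterations
$$\mathrm{COST}(\sigma)\le2\,\mathrm{OPT}_0\le2\,\mathrm{COST}(\pi).$$
Substituting this into (16) for Step 4 proves the lemma, and with it Theorem 1. ∎

## References

[A10] N. Ailon, *Aggregation of Partial Rankings, p-Ratings and Top-m Lists*, Algorithmica 57 (2010).

[ABE14] N. Ailon, R. Begleiter, and E. Ezra, *Active Learning Using Smooth Relative Regret Approximations with Applications*, J. Machine Learning Research 15 (2014).

[ACN08] N. Ailon, M. Charikar, and A. Newman, *Aggregating Inconsistent Information: Ranking and Clustering*, J. ACM 55 (2008).

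[AY26] S. Ando and Y. Yokoi, *Ranking and Rank Aggregation with Matroid Prefix Constraints*, arXiv:2607.07153 (2026).

[AFK02] S. Arora, A. Frieze, and H. Kaplan, *A New Rounding Procedure for the Assignment Problem with Applications to Dense Graph Arrangement Problems*, Mathematical Programming 92 (2002).

[AKK95] S. Arora, D. Karger, and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems*, Proc. 27th ACM STOC (1995).

[CDDY25] D. Chakraborty, H. Das, S. Dey, and A. H. Y. Yan, *Improved Rank Aggregation under Fairness Constraint*, Proc. IJCAI (2025).

[CDKS22] D. Chakraborty, S. Das, A. Khan, and A. Subramanian, *Fair Rank Aggregation*, Proc. NeurIPS (2022).

[FY03] U. Feige and O. Yahalom, *On the Complexity of Finding Balanced Oneway Cuts*, Information Processing Letters 87 (2003).

[FKK02] W. Fernandez de la Vega, M. Karpinski, and C. Kenyon, *A Polynomial Time Approximation Scheme for Metric MIN-BISECTION*, technical report (2002).

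[FKK04] W. Fernandez de la Vega, M. Karpinski, and C. Kenyon, *Approximation Schemes for Metric Bisection and Partitioning*, Proc. 15th ACM-SIAM SODA (2004).

[FK01] W. Fernandez de la Vega and C. Kenyon, *A Randomized Approximation Scheme for Metric MAX-CUT*, J. Computer and System Sciences 63 (2001).

[GJ79] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[GGR96] O. Goldreich, S. Goldwasser, and D. Ron, *Property Testing and its Connection to Learning and Approximation*, Proc. 37th IEEE FOCS (1996).

[HLS09] R. Hassin, A. Levin, and M. Sviridenko, *Approximating the Minimum Quadratic Assignment Problems*, ACM Trans. Algorithms 6 (2009).

[KS07] C. Kenyon-Mathieu and W. Schudy, *How to Rank with Few Errors*, Proc. 39th ACM STOC (2007).

[LS10] M. Langberg and L. J. Schulman, *Universal ε-Approximators for Integrals*, Proc. 21st ACM-SIAM SODA (2010).

[MM20] C. Mathieu and S. Mauras, *How to Aggregate Top-lists: Approximation Algorithms via Scores and Average Ranks*, Proc. 31st ACM-SIAM SODA (2020); arXiv:1811.01537.

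[Q86] M. Queyranne, *Performance Ratio of Polynomial Heuristics for Triangle Inequality Quadratic Assignment Problems*, Operations Research Letters 4 (1986).

[WISB22] D. Wei, M. M. Islam, B. Schieber, and S. Basu Roy, *Rank Aggregation with Proportionate Fairness*, Proc. ACM SIGMOD (2022).
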